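\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\base}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\Cost}{\mathbf{Cost}}
\newcommand{\Err}{\mathbf{Err}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\emph{#1}}.\ }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{What the Expected Network Guarantees\\ in Distributed Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed detection over a random network of which only the mean $W$ is known. We show that the worst-case performance is governed by an \emph{integer} $r(W)$ dividing the number of agents: the largest order of an equitable quotient of $W$, with blocks of equal size, that lies in Edmonds' matching polytope. For weak signals, the worst network with mean $W$ makes every agent exactly $r(W)$ times slower than the centralized detector. As the signals fade, the worst-case Kullback--Leibler cost stays bounded if and only if $r(W)=1$, and otherwise we find its exact asymptotics. These results rest on a finite-time mixing bound that is uniform over all networks with the given mean. The spectral gap does not determine $r(W)$, and deciding whether $r(W)>1$ is NP-hard.
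\end{abstract}

\section{Introduction}
In many sensor and social networks, the evidence for a decision is scattered among agents who can talk only to their neighbors. The classical theory sends this evidence to a fusion center \cite{tenney,tsitsiklis}. Models of social learning remove the center and let agents pool their beliefs locally \cite{jadbabaie,lalitha}. A basic task is then to measure how much is lost relative to a centralized detector.

For fixed networks, this loss is well studied. Shahrampour et al.\ \cite{srj14} bound a Kullback--Leibler (KL) cost of decentralization through the spectral gap. Nedi\'c et al.\ \cite{nedic} prove non-asymptotic rates that also cover deterministic switching. The works \cite{huang,carpentiero} examine the difference in error probability that remains in the long run.

Random networks have mostly been analyzed one distribution at a time. For i.i.d.\ weight matrices with positive diagonals, connectivity of the \emph{expected} network suffices for consensus \cite{tahbaz}, while the standard rate involves the second moment of the matrices \cite{boyd}. Bajovi\'c et al.\ \cite{bajovic12} show that the centralized error exponent is attained once the network mixes fast enough, and Bajovi\'c \cite{bajovic22} bounds the rate function of each agent. Their conditions involve the probabilities with which the network disconnects. In contrast, Shahrampour, Rakhlin and Jadbabaie \cite{srj15} state a finite-time bound in which the network enters only through its mean $W$. A bound of this kind is a claim about every distribution with that mean at once. It leads to a question that, to our knowledge, has not been asked: \emph{how bad is the worst random network with a given mean, and which means guarantee centralized performance?}

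We answer this question with a combinatorial invariant $r(W)$, which we call the splitting number. We prove that $r(W)$ is the number of pools of information that a network with mean $W$ can keep apart, with an explicit finite-time error term. We deduce that the guaranteed error exponent is at most $1/r(W)$ of the centralized one, and that this is sharp for weak signals. We also determine the worst-case error probability and KL cost in the weak-signal limit. The answer is quite unlike a spectral criterion. The complete network with uniform weights has spectral gap one and $r(W)=n$, the worst value. A ring has $r(W)=1$ exactly when its length $n$ is odd and its self-reliance is below $1/n$. We also show that the bound in \cite{srj15} needs a correction, and we supply one.

Two earlier ideas underlie the invariant. Protasov and Voynov \cite{protasov} (see also \cite{blondel}) show that an irreducible family of nonnegative matrices without zero rows or columns has no positive product exactly when its members permute the blocks of a common nontrivial partition. Grimmett and Holmes \cite{grimmett} ask which coalescence numbers occur among the grand couplings of a given Markov chain, and construct ``block measures'' from lumpable partitions. Their question about random maps is the closest relative of ours, and our extremal networks are a symmetric version of their construction. What we add is the matching-polytope criterion, an upper bound that is uniform over distributions, and the exact consequences for detection.

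Section \ref{sec:model} describes the model and the algorithm. Section \ref{sec:results} states and discusses the results, Section \ref{sec:end} concludes, and the Appendix contains all proofs.

\section{The Problem Description and Algorithm}\label{sec:model}
\subsection{Notation}
\begin{center}
\begin{tabular}{|c||l|}
\hline
$[n]$ & The integers $1,\dots,n$ \\ \hline
$\base_i,\ \one_S,\ \one$ & Indicator vectors of $\{i\}$, of $S$, and of all coordinates \\ \hline
$J$ & The matrix $\one\one^\top/n$ \\ \hline
$\Sym$ & The symmetric stochastic $n\times n$ matrices \\ \hline
$\|\cdot\|,\ \|\cdot\|_F$ & Euclidean and Frobenius norms \\ \hline
$\sigma_2(W)$ & Second largest singular value of $W$ \\ \hline
\end{tabular}
\end{center}

\subsection{Observation Model}
We work in the model of \cite{srj15}. There are $n\ge2$ agents and $m\ge2$ states $\theta_1,\dots,\theta_m$, of which $\theta_1$ is true. In round $t$, agent $j$ sees a signal $\xi_{j,t}$ drawn from $\ell_j(\cdot|\theta_1)$, independently across agents and rounds. Define
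\[
x_{j,t}(k):=\log\frac{\ell_j(\xi_{j,t}|\theta_k)}{\ell_j(\xi_{j,t}|\theta_1)},\qquad
\I:=\min_{k\ge2}\frac1n\sum_{j=1}^nD_{KL}\big(\ell_j(\cdot|\theta_1)\,\|\,\ell_j(\cdot|\theta_k)\big).
\]
\begin{description}
\item[\textbf{A1.}] All log-likelihood ratios satisfy $|x_{j,t}(k)|\le b$, for every value of the signal.
\item[\textbf{A2.}] The agents can jointly identify the truth, that is, $\I>0$.
\end{description}
The bound $|\log\ell_j|\le B$ assumed in \cite{srj15} gives \textbf{A1} with $b=2B$.

\subsection{Network Model}
The weight matrices $W(1),W(2),\dots\in\Sym$ have positive diagonals, are i.i.d.\ with law $\W$, and are independent of the signals.
\begin{description}
\item[\textbf{A3.}] The expected network $W:=\Ex[W(t)]$ is irreducible.
\end{description}
The spectral gap $\gamma:=1-\sigma_2(W)$ is then positive. We assume \textbf{A1}--\textbf{A3} throughout. The matrix $W$ is fixed, and $\sup_\W$ denotes the supremum over all such laws with mean $W$.

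\subsection{Centralized vs.\ Decentralized Detection}
For a learning rate $\eta>0$ and $y\in\Real^m$, let $\mu[y]$ be the probability vector proportional to $(e^{\eta y(k)})_{k\in[m]}$. Starting from zero, agent $i$ and the centralized detector follow the updates
\begin{align*}
X_{i,t}&=\sum_{j=1}^n[W(t)]_{ij}X_{j,t-1}+x_{i,t}, & \mu_{i,t}&=\mu[X_{i,t}],\\
X_t&=X_{t-1}+\frac1n\sum_{j=1}^nx_{j,t}, & \mu_t&=\mu[X_t].
\end{align*}
These are the updates of \cite{srj15} with the first coordinate subtracted, which leaves the beliefs unchanged. Note that $X_t=\frac1n\sum_iX_{i,t}$. We measure performance by
\[
\Err_{i,t}:=\Prob\Big(\max_{k\ge2}\mu_{i,t}(k)>\mu_{i,t}(1)\Big),\qquad
\Cost_i:=\sum_{t=1}^\infty D_{KL}(\mu_{i,t}\|\mu_t),
\]
and write $\Err_t$ for the centralized error. By Cram\'er's theorem, $-\frac1t\log\Err_t$ tends to the Chernoff information
\[
\C:=\min_{k\ge2}\C_k,\qquad \C_k:=-\min_{\lambda\in[0,1]}\sum_{j=1}^n\log\Ex\, e^{\lambda x_{j,1}(k)}.
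\]

\section{Finite-time Analysis}\label{sec:results}
We first determine how well the worst network mixes, and then turn to detection.

\subsection{The Splitting Number}
A \emph{splitting} of $W\in\Sym$ is a partition of $[n]$ into blocks $V_1,\dots,V_r$ of equal size with two properties. First, it is equitable: the sum $Q_{aa'}:=\sum_{j\in V_{a'}}W_{ij}$ is the same for all $i\in V_a$. Second, the quotient $Q$ satisfies Edmonds' inequalities
\begin{equation}\label{eq:odd}
\sum_{a\in S}\ \sum_{a'\in S\setminus\{a\}}Q_{aa'}\le|S|-1\qquad\text{for every }S\subseteq[r]\text{ of odd size}.
\end{equation}
The partition with one block always qualifies. The \emph{splitting number} $r(W)$ is the largest number of blocks in a splitting.

Let $\mathcal B$ be the set of matrices in $\Sym$ that are reducible or have a splitting with more than $r(W)$ blocks. The \emph{margin} of $W$ is
\[
d(W):=\min\{\alpha\in[0,1]:\ W=(1-\alpha)W_0+\alpha W_1,\ W_0\in\mathcal B,\ W_1\in\Sym\}.
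\]
It is positive, since $\mathcal B$ is a finite union of polytopes and does not contain $W$. From now on, $r=r(W)$ and $d=d(W)$.

\begin{theorem}\label{thm:mix}
Let $P_t:=W(t)\cdots W(1)$. For every $t\ge2$,
\[
r\ \le\ \sup_\W\Ex\|P_t\|_F^2\ \le\ r+\frac{n^7}{d\,(t-1)}.
\]
If $r=1$, then moreover
\[
(1-d)^t\ \le\ \sup_\W\Ex\|P_t-J\|_F^2\ \le\ n\Big(1-\frac d{n^4}\Big)^{t-1}.
\]
\end{theorem}

Since $\|P_t-J\|_F^2=\|P_t\|_F^2-1$, the mean guarantees some rate of consensus if and only if $r=1$. In that case the margin gives the guaranteed gap up to a factor $n^4$. We have not optimized the powers of $n$.

The supremum is taken at a fixed horizon, and this matters. Each single law reaches consensus eventually \cite{tahbaz}. When $r>1$, however, the mean places no limit on how long this takes.

\subsection{Error Probability and Decentralization Cost}
The next theorem converts $r$ separate pools into a loss of a factor $r$ in the error exponent. Put
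\[
t_0:=\lceil4n^8/d\rceil+1+\lceil\gamma^{-1}\log(4n^3)\rceil .
\]

\begin{theorem}\label{thm:exp}
Fix an agent $i$, and let $\mathcal E_t:=-\frac1t\log\sup_\W\Err_{i,t}$. For every observation model,
\[
\limsup_{t\to\infty}\mathcal E_t\le\frac{\C}{r}.
\]
If $b\le1/(8n^2t_0)$, then also
\[
\liminf_{t\to\infty}\mathcal E_t\ge\Big(1-\frac{nb^2}{2\gamma}\Big)\frac{\C}{r}.
\]
If, in addition, all agents have the same likelihoods, then $\mathcal E_t\to\C/r$.
\end{theorem}

Some limit on the signal strength is needed when $r<n$. A law with mean $W$ may put positive mass on the identity matrix, and for strong signals isolation becomes the likeliest cause of error, as in \cite{bajovic12}.

The same factor appears on the time scale at which learning takes place. Consider the family of models
\begin{equation}\label{eq:weak}
\ell_j^\varepsilon(\xi|\theta_k)=\ell_j(\xi)\big(1+\varepsilon g_j(\xi,k)\big),
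\end{equation}
where each $g_j(\cdot,k)$ is bounded with mean zero under $\ell_j$, and $g_j(\cdot,1)=0$. The agents may differ, and some may be uninformative. Let $\Sigma_j$ be the covariance matrix of $(g_j(\xi,k))_{k\in[m]}$ under $\ell_j$. Put $\Sigma:=\frac1n\sum_j\Sigma_j$ and $h(k):=\Sigma_{kk}/2$. Assumption \textbf{A2} says that $h(k)>0$ for $k\ge2$, and then $\I\sim\varepsilon^2\min_{k\ge2}h(k)$. With independent $G,G'\sim N(0,\Sigma)$, define for $u>0$ and $\rho\ge1$
\begin{align*}
Y_u&:=-uh+\sqrt{u/n}\;G, & Y_{u,\rho}&:=Y_u+\sqrt{u(\rho-1)/n}\;G',\\
\mathsf e(u)&:=\Prob\Big(\max_{k\ge2}Y_u(k)>0\Big), & F(u,\rho)&:=\Ex\,D_{KL}\big(\mu[Y_{u,\rho}]\,\|\,\mu[Y_u]\big).
\end{align*}

\begin{theorem}\label{thm:weak}
Fix an agent $i$ and $\eta>0$, and let $\varepsilon\to0$ in \eqref{eq:weak}.
\begin{enumerate}
\item[(a)] For $u>0$ and $t=\lceil u/\varepsilon^2\rceil$, we have $\Err_t\to\mathsf e(u)$ and $\sup_\W\Err_{i,t}\to\mathsf e(u/r)$.
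\item[(b)] If $r=1$, then $\sup_\W\Ex[\Cost_i]$ stays bounded. If $r>1$, then
\[
\varepsilon^2\sup_\W\Ex[\Cost_i]\ \longrightarrow\ \int_0^\infty F(u,r)\,du\ \in(0,\infty).
\]
\end{enumerate}
\end{theorem}

Thus, in the worst case, every agent needs $r$ times as many rounds as the centralized detector to reach a given error. The worst-case cost is either bounded or of order $1/\I$. For a given $n$, these limits depend on $W$ only through $r$.

\subsection{The Role of the Spectral Gap}
The gap of the expected network does give a guarantee for signals of any strength.

\begin{proposition}\label{prop:gap}
Let $\kappa:=(1+2b)/\gamma$. For every law with mean $W$, every $i$ and $t$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\frac1\eta\log\|\mu_{i,t}-\base_1\|_{\mathrm{TV}}\le-\I t+2\sqrt{\kappa\I t\log\frac{nm}\delta}+2\kappa\log\frac{nm}\delta+\frac{\log m}\eta .
\]
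\end{proposition}

Proposition 2 of \cite{srj15} asserts, for $\eta=1$, the right-hand side
\begin{equation}\label{eq:old}
-\I t+\sqrt{2B^2t\log(m/\delta)}+8B\gamma^{-1}\log n+\log m,
\end{equation}
in which $1/\gamma$ does not multiply $\log(1/\delta)$. Its proof applies McDiarmid's inequality conditionally on the network but centers at the unconditional mean, and the assertion fails. To see this, take $n=m=2$ with agent $1$ uninformative. Let $W(t)=J$ with probability $\gamma$, and $W(t)=I$ otherwise. The belief $\mu_{1,t}$ is still uniform with probability at least $(1-\gamma)^{t-1}$, which exceeds $\delta:=(1-\gamma)^t$. Yet for this $\delta$, \eqref{eq:old} tends to $-\infty$ as soon as $2B^2\log\frac1{1-\gamma}<\I^2$.

\subsection{Examples and Complexity}

\begin{proposition}\label{prop:ex}
\begin{enumerate}
\item[(a)] We have $r(W)=n$ if all $W_{ii}\ge1/3$, or if the graph of $W$ without its loops is bipartite, or if $W$ has the Metropolis weights $1/(1+\max\{\deg i,\deg j\})$.
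\item[(b)] Let $W$ be the ring on $n\ge3$ agents with self-reliance $\omega\in(0,1)$ and weight $(1-\omega)/2$ on each neighbor. If $n$ is odd and $\omega<1/n$, then $r(W)=1$ and $d(W)=1-n\omega$. Otherwise $r(W)=n$.
\item[(c)] For odd $n$, every divisor of $n$ is the splitting number of matrices with spectral gap arbitrarily close to one.
\item[(d)] Deciding whether $r(W)>1$ for a rational matrix $W$ is NP-hard.
\end{enumerate}
\end{proposition}

Part (a) covers $J$ and the mean of every pairwise gossip protocol. For these means there are networks in which agents essentially exchange their statistics instead of averaging them. What rules this out is a lower bound on the \emph{realized} self-reliance. For instance, if the agents use $A=(I+W(t))/2$ in place of $W(t)$, then $A^2\preceq A$, and the second-moment argument of \cite{boyd} gives $\Ex\|P_t-J\|_F^2\le n(1-\gamma/2)^t$ for every law. A large \emph{expected} self-reliance gives no such protection, since it forces $r=n$.

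\section{Conclusion}\label{sec:end}
We asked what the expected network alone guarantees in distributed detection. Its spectral gap yields a high-probability learning bound. The comparison with the centralized detector is decided instead by the splitting number, which gives the worst-case mixing and, for weak signals, the worst-case slowdown and KL cost. It remains open to find the worst-case exponent for strong signals, and the worst network when both the mean and a lower bound on the realized self-reliance are prescribed.

\section*{Appendix: Omitted Proofs}
We use the theorems of Birkhoff and Edmonds, recalled in Lemma \ref{lem:poly}.

From here on we allow laws with zero diagonal entries. This changes none of the suprema. Indeed, $(1-\alpha)W(t)+\alpha W$ has mean $W$ and a positive diagonal, and tends to $W(t)$ as $\alpha\downarrow0$. Each quantity that we maximize is the expectation of a nonnegative lower semicontinuous function of the matrices, so Fatou's lemma applies.

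Say that $A\in\Sym$ \emph{permutes} a partition $\Part=\{V_a\}$ if, for each $a$, all rows indexed by $V_a$ are supported in a single block $V_{\pi(a)}$. Since $A$ is symmetric and stochastic, $\pi$ is then an involution and $|V_{\pi(a)}|=|V_a|$.

\begin{lemma}\label{lem:split}
If $\Part$ is a splitting of $M\in\Sym$, then $M$ is a convex combination of matrices in $\Sym$ that permute $\Part$. The converse holds if $M$ is irreducible.
\end{lemma}

\pf{Proof}
The quotient $Q$ is symmetric and stochastic. By Edmonds' theorem, it is a convex combination of the matrices of involutions $\pi$, with weights $c_\pi>0$. For $i\in V_a$, put $A^\pi_{ij}:=M_{ij}/Q_{a\pi(a)}$ if $j\in V_{\pi(a)}$, and $A^\pi_{ij}:=0$ otherwise. Then $A^\pi\in\Sym$ permutes $\Part$, and $\sum_\pi c_\pi A^\pi=M$.

Conversely, $\Part$ is equitable for any matrix that permutes it, and the quotient is a symmetric permutation matrix. Equitability and \eqref{eq:odd} are preserved under convex combinations. Blocks joined by a positive entry of $M$ have equal size, so by irreducibility all blocks do.
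\done

Applying the lemma to a splitting of $W$ with $r$ blocks gives a law with mean $W$, which we call the \emph{splitting law}. The next lemma is a symmetric case of the Protasov--Voynov theorem \cite{protasov,blondel}, in the form that we need.

\begin{lemma}\label{lem:pair}
Let $\mathcal A\subset\Sym$ be a finite set with irreducible sum. Join $(u,v)$ to $(u',v')$ in $[n]^2$ if $A_{uu'}A_{vv'}>0$ for some $A\in\mathcal A$. The diagonal lies in one component $R$ of this graph. Moreover, $R$ is an equivalence relation, and every $A\in\mathcal A$ permutes its classes.
\end{lemma}

\pf{Proof}
If $A_{uu'}>0$, then $(u,u)$ is joined to $(u',u')$, so the diagonal is connected. Swapping coordinates is an automorphism that fixes the diagonal, so $R$ is symmetric. Now let $(u,v),(v,w)\in R$, and take a path from $(u,v)$ to some $(z,z)$. Move $w$ along positive entries of the same sequence of matrices, ending at some $w'$. Both $(v,w)$ and $(u,w)$ are then connected to $(z,w')$, so $(u,w)\in R$. Finally, if $(u,v)\in R$ and $A_{uu'}A_{vv'}>0$, then $(u',v')\in R$. This says that $A$ permutes the classes.
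\done

\pf{Proof of Theorem \ref{thm:mix}}
Under the splitting law, $P_t$ permutes the $r$ orthogonal vectors $\one_{V_a}$, so $\|P_t\|_F^2\ge r$. If $r=1$, write $W=(1-d)W_0+dW_1$ with $W_0\in\mathcal B$. By reducibility or by Lemma \ref{lem:split}, $W_0$ is a mixture of matrices that permute a common partition with at least two blocks. Draw $W(t)$ from this mixture with probability $1-d$, and set $W(t)=W_1$ otherwise. Then $\|P_t\|_F^2\ge2$ with probability at least $(1-d)^t$. This proves both lower bounds. For the upper bounds, fix any law with mean $W$.

\emph{Step 1: Reduction to half-integral matrices.} By Birkhoff's theorem, each matrix in $\Sym$ is a convex combination of matrices $(\Pi+\Pi^\top)/2$, where $\Pi$ is a permutation matrix. Replace each $W(t)$, independently, by a sample from such a combination. The old product is a conditional expectation of the new one, so $\Ex\|P_t\|_F^2$ can only increase. We may therefore assume that $A\sim\W$ has entries in $\{0,\frac12,1\}$.

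The matrix $T:=\Ex[A\otimes A]$ is symmetric and stochastic, and we view it as a weighted graph on $[n]^2$. It represents the map $M\mapsto\Ex[AMA]$. Hence, with $\iota$ the indicator of the diagonal,
\[
\Ex\|P_t\|_F^2=\langle\iota,T^t\iota\rangle .
\]
This quantity is non-increasing in $t$. It therefore suffices to prove the upper bounds for odd $t$, with $t$ in place of $t-1$.

\emph{Step 2: Light cuts leave a large cell.} Suppose that $[n]^2$ is partitioned into cells, and that the edges between different cells have total weight $w<d/4$. We claim that the diagonal lies in one cell, of size at least $n^2/r$.

Call $A$ bad if $A\otimes A$ has a positive entry between different cells, and good otherwise. Such an entry is at least $1/4$, so $\Prob(A\text{ is bad})\le4w<d$. By the definition of $d$, the matrix $W_0:=\Ex[A\,|\,A\text{ is good}]$ is not in $\mathcal B$. In particular it is irreducible, and Lemma \ref{lem:pair} applies to the good matrices in the support of the law. By Lemma \ref{lem:split}, the classes of $R$ form a splitting of $W_0$. There are thus at most $r$ classes, and $|R|\ge n^2/r$. Good matrices do not join different cells, so $R$ lies in one cell. This proves the claim.

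\emph{Step 3: From cuts to eigenvalues.} We use the following argument of Fiedler \cite{fiedler}. Consider a weighted graph on $N$ vertices in which every cut has weight at least $\beta$. If a function $f$ has values $f_1\le\dots\le f_N$ and mean $\bar f$, its Laplacian form is at least
\[
\beta\sum_{l<N}(f_{l+1}-f_l)^2\ge\frac\beta N(f_N-f_1)^2\ge\frac{4\beta}{N^2}\|f-\bar f\one\|^2 .
\]
If $r=1$, Step 2 shows that every cut of $T$ has weight at least $d/4$. On the complement of the constants, the eigenvalues of $T$ are then at most $1-d/n^4$. For odd $t$ this gives $\langle\iota,T^t\iota\rangle-1\le n(1-d/n^4)^t$.

\emph{Step 4: General $r$.} We decompose the graph into well-connected cells, as in \cite{benczur}. Start from a single cell, and divide a cell in two whenever its induced graph has a cut of weight less than $\beta:=d/(4n^2)$. Fewer than $n^2$ divisions occur, so Step 2 applies to the final partition. Let $K$ be the cell containing the diagonal, and let $L_0$ be the Laplacian of the edges inside $K$. Then $L:=I-T\succeq L_0$. By Step 3, $L_0$ has gap at least $d/n^6$ on $K$.

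For odd $t$ and $\lambda\in[0,2]$ we have $(1-\lambda)^t\le(1+t\lambda)^{-1}$. Since inversion reverses the order of positive definite matrices,
\[
\langle\iota,T^t\iota\rangle\le\langle\iota,(I+tL)^{-1}\iota\rangle\le\langle\iota,(I+tL_0)^{-1}\iota\rangle\le\frac{n^2}{|K|}+\frac n{1+td/n^6}\le r+\frac{n^7}{td}.
\]
\done

We now prepare the proofs about detection. Fix $i$ and $t$, put $A_s:=W(t-s+1)$ for $s\le t$, and extend $(A_s)$ to an infinite i.i.d.\ sequence. Since the matrices are symmetric,
\begin{equation}\label{eq:rep}
X_{i,t}=\sum_{s=0}^{t-1}\sum_{j=1}^np_s(j)\,x_{j,t-s},\qquad p_0:=\base_i,\quad p_s:=A_sp_{s-1}.
\end{equation}
The probability vectors $p_s$ form a Markov chain, along which $\|p_s\|$ and $\|p_s\|_\infty$ are non-increasing. Write $q:=n/r$.

\begin{lemma}\label{lem:escape}
For $\delta>0$, let $\tau_\delta:=\min\{s:\|p_s\|_\infty\le1/q+\delta\}$. Then $\sup_\W\Ex\exp\{\tau_\delta/(4nt_0)\}<\infty$.
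\end{lemma}

\pf{Proof}
Let $y_s(j):=\Ex\|P_s\base_j\|^2\in[0,1]$. By convexity, independence and Theorem \ref{thm:mix},
\[
y_{l+s}(j)\le[W^ly_s]_j\le\frac1q+\frac{n^6}{d(s-1)}+\sqrt n\,e^{-\gamma l}.
\]
The choice of $t_0$ gives $y_{t_0}(j)\le1/q+1/(2n^2)$ for all $j$.

Divide time into epochs of length $t_0$. Suppose that an epoch starts at a vector $p$ with $\|p\|_\infty>1/q+\delta$. The $q$-th largest entry of $p$ is at most $1/q$. Hence there is a set $S$, with $1\le|S|\le q-1$, on which the entries of $p$ exceed all other entries by at least $\delta/n$.

Let $P$ be the product of the matrices of this epoch, and put $Z:=1-\|P\one_S\|^2/|S|\in[0,1]$. We have $\|P\one_S\|^2\le|S|\sum_{j\in S}\|P\base_j\|^2$. Thus, conditionally on the past,
\[
\Ex Z\ge1-(q-1)\Big(\frac1q+\frac1{2n^2}\Big)\ge\frac1{2n},\qquad\text{and so}\qquad\Prob\Big(Z\ge\frac1{4n}\Big)\ge\frac1{4n}.
\]
Every vector $f$ satisfies $\|f\|^2-\|Pf\|^2=\frac12\sum_{u,v}[P^\top P]_{uv}(f(u)-f(v))^2$. Comparing $f=p$ with $f=\one_S$ yields
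\[
\|p\|^2-\|Pp\|^2\ge(\delta/n)^2Z .
\]
So each epoch that starts before $\tau_\delta$ lowers $\|p\|^2$ by at least $\delta^2/(4n^3)$ with conditional probability at least $1/(4n)$. The total decrease is less than one. It follows that $\tau_\delta/t_0$ is stochastically dominated by a sum of $\lceil4n^3/\delta^2\rceil$ independent geometric variables with success probability $1/(4n)$. The lemma follows because $e^{1/(4n)}(1-\frac1{4n})<1$.
\done

\begin{lemma}\label{lem:equi}
Let $z_s$ be either $p_s$ or its entrywise square. There is a constant $C_W$, depending only on $W$, such that for all $j$ and $t$,
\[
\Ex\Big|\sum_{s<t}\Big(z_s(j)-\frac{\|z_s\|_1}n\Big)\Big|\le C_W\sqrt t .
\]
\end{lemma}

\pf{Proof}
By Jensen's inequality, $\zeta_s:=A_{s+1}z_s-z_{s+1}$ is nonnegative. Thus $\sum_s\|\zeta_s\|_1$ telescopes and is at most one. Choose $f$ with $(I-W)f=\base_j-\one/n$. The $s$-th summand equals
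\[
\langle z_s-z_{s+1},f\rangle-\langle\zeta_s,f\rangle+\langle(A_{s+1}-W)z_s,f\rangle .
\]
The first two terms sum to at most $3\|f\|_\infty$ in absolute value. The third is a martingale difference bounded by $2\|f\|_\infty$.
\done

The next lemma follows the usual spectral approach to concentration for Markov chains \cite{lezaud}.

\begin{lemma}\label{lem:fk}
Let $y\in\Real^n$ be nonnegative with average $\bar y$, and suppose that $\max y-\min y\le\vartheta\gamma$ for some $\vartheta\in[0,\frac14]$. For any initial probability vector $p_0$ and any $t\ge0$,
\[
\Ex\exp\Big\{-\sum_{s<t}\langle p_s,y\rangle\Big\}\le n\,e^{-(1-\vartheta)\bar yt}.
\]
\end{lemma}

\pf{Proof}
Adding a nonnegative constant to $y$ preserves the inequality. We may therefore assume that $\min y=0$, and also that $\vartheta>0$ and $t\ge1$. Given the matrices, let $U_s$ be a random walk that starts from $p_0$ and takes its $s$-th step according to $A_s$. Its conditional law at time $s$ is $p_s$, and unconditionally it is a Markov chain with transition matrix $W$. Put $M:=\mathrm{diag}(e^{-y(j)})$ and $H:=M^{1/2}WM^{1/2}$. By Jensen's inequality, the left side is at most
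\[
\Ex\, e^{-\sum_{s<t}y(U_s)}=p_0^\top M^{1/2}H^{t-1}M^{1/2}\one\le\sqrt n\,\|H\|_{\mathrm{op}}^{t-1}.
\]
Since $H$ is symmetric with nonnegative entries, $\|H\|_{\mathrm{op}}=\max_f\langle f,Wf\rangle/\langle f,M^{-1}f\rangle$. Normalize $\|f\|^2=n$, and let $V:=1-\bar f^2$ be the variance of $f$. Then $\frac1n\langle f,Wf\rangle\le e^{-\gamma V}$. Jensen's inequality and the pointwise bound $f^2\ge(1-\vartheta)\bar f^2-(\vartheta^{-1}-1)(f-\bar f)^2$ give
\[
\log\frac{\langle f,M^{-1}f\rangle}n\ge\frac1n\sum_jy(j)f(j)^2\ge(1-\vartheta)\big(\bar y(1-V)-\gamma V\big)\ge(1-\vartheta)\bar y-\gamma V .
\]
Hence $\|H\|_{\mathrm{op}}\le e^{-(1-\vartheta)\bar y}$. Finally, $e^{\bar y}\le e^{1/4}\le\sqrt n$.
\done

In the next two proofs we fix $k\ge2$ and write $\Lambda_j(\lambda):=\log\Ex\, e^{\lambda x_{j,1}(k)}$ and $D_j:=-\Ex\,x_{j,1}(k)\in[0,b]$. Each $\Lambda_j$ is convex and vanishes at $0$ and $1$. By \eqref{eq:rep},
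\begin{equation}\label{eq:mgf}
\Ex\, e^{\lambda X_{i,t}(k)}=\Ex\exp\Big\{\sum_{s<t}\sum_j\Lambda_j(\lambda p_s(j))\Big\}.
\end{equation}

\pf{Proof of Theorem \ref{thm:exp}}
By \textbf{A2}, $\Lambda:=\sum_j\Lambda_j$ is strictly convex. It attains its minimum $-\C_k$ at some $\lambda_*\in(0,1)$.

Under the splitting law, $p_s$ is supported in a block $V_{a_s}$. The sequence $(a_s)$ is an irreducible Markov chain with transition matrix $Q$, so it visits each block with frequency $1/r$. Fix $\lambda>\lambda_*$. Given the network, tilt each signal $\xi_{j,t-s}$ with $j\in V_{a_s}$ by the density $\exp\{\lambda x_{j,t-s}(k)-\Lambda_j(\lambda)\}$. Let $\tilde\Prob$ be the resulting measure. It leaves the law of the network unchanged. Lemma \ref{lem:equi} and Chebyshev's inequality show that, in $\tilde\Prob$-probability,
\[
\frac{X_{i,t}(k)}t\to\frac{\Lambda'(\lambda)}n>0,\qquad\frac1t\log\frac{d\tilde\Prob}{d\Prob}\to\frac{\lambda\Lambda'(\lambda)-\Lambda(\lambda)}r .
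\]
Changing the measure back gives $\limsup\mathcal E_t\le(\lambda\Lambda'(\lambda)-\Lambda(\lambda))/r$. The first claim follows by letting $\lambda\downarrow\lambda_*$ and minimizing over $k$.

Now let $b\le1/(8n^2t_0)$, and take any law with mean $W$. Put $c_j:=-\Lambda_j(\lambda_*)$, so that $\sum_jc_j=\C_k$. Convexity and Hoeffding's lemma give $0\le c_j\le D_j\le b^2/2$. Fix $\delta>0$, and set $q':=(1/q+\delta)^{-1}$ and $\tau:=\min\{\tau_\delta,t\}$. We apply \eqref{eq:mgf} with $\lambda=q'\lambda_*$. For $s<\tau$, the inner sum is at most $nb$. For $\tau\le s<t$ we have $q'p_s(j)\le1$, so by convexity the inner sum is at most $-q'\langle p_s,c\rangle$.

Let $\vartheta:=nb^2/(2\gamma)$, or $\vartheta:=0$ if the agents have the same likelihoods. Since $t_0\ge1/\gamma$, we have $\vartheta\le1/4$. Put $\chi:=(1-\vartheta)q'\C_k/n$, and note that $\chi\le nb$. The strong Markov property at $\tau$ and Lemma \ref{lem:fk} with $y=q'c$ yield
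\[
\Prob\big(X_{i,t}(k)>0\big)\le n\,\Ex\, e^{nb\tau-\chi(t-\tau)}\le n\,e^{-\chi t}\,\Ex\, e^{2nb\tau_\delta}.
\]
Because $2nb\le1/(4nt_0)$, Lemma \ref{lem:escape} bounds the last expectation uniformly in $\W$. To finish, sum over $k$, let $t\to\infty$, and then let $\delta\downarrow0$.
\done

\pf{Proof of Proposition \ref{prop:gap}}
Let $\varphi(x):=e^x-1-x$, so that $\Ex\,\varphi(x_{j,1}(k))=D_j$. For $\lambda\in[0,1]$ and $x\ge-b$ we have $\varphi(\lambda x)\le\lambda^2(1+b/2)\varphi(x)$. For $x\ge0$ this follows from the power series. For $x<0$ it follows from $x^2/(2+|x|)\le\varphi(x)\le x^2/2$. Hence
\[
\Lambda_j(\lambda p_s(j))\le p_s(j)\Lambda_j(\lambda)\le-p_s(j)\,\lambda\big(1-\lambda(1+b/2)\big)D_j .
\]
For $0<\lambda\le1/(2\kappa)$, we combine \eqref{eq:mgf} with Lemma \ref{lem:fk}, taking $\vartheta=\lambda b/\gamma\le1/4$, to get
\begin{equation}\label{eq:tail}
\Ex\, e^{\lambda X_{i,t}(k)}\le n\,e^{-\lambda(1-\kappa\lambda)\I t}.
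\end{equation}
Let $z:=\log(nm/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
X_{i,t}(k)\le-\I t+\kappa\lambda\I t+z/\lambda\qquad\text{for all }k\ge2 .
\]
Choose $\lambda=\min\{1/(2\kappa),\sqrt{z/(\kappa\I t)}\}$, and use $\|\mu_{i,t}-\base_1\|_{\mathrm{TV}}\le\sum_{k\ge2}e^{\eta X_{i,t}(k)}$.
\done

\pf{Proof of Theorem \ref{thm:weak}}
Throughout, $\varepsilon$ is small, and constants do not depend on $\varepsilon$, $t$ or $\W$. The vector $x_{j,t}$ is bounded by $O(\varepsilon)$. Its $k$-th coordinate has mean $-\varepsilon^2[\Sigma_j]_{kk}/2+O(\varepsilon^3)$, and its covariance is $\varepsilon^2\Sigma_j+O(\varepsilon^3)$.

\emph{Step 1: Gaussian limit.} Fix $u>0$, let $t=\lceil u/\varepsilon^2\rceil$, and allow the law $\W$ to depend on $\varepsilon$. Define $\rho_t:=\frac nt\sum_{s<t}\|p_s\|^2\in[1,n]$. Since $\|p_s\|^2\le\|p_s\|_\infty$, we have $\rho_t\le r+n\delta+n\tau_\delta/t$ for every $\delta>0$. By Lemma \ref{lem:escape}, any subsequential limit in distribution $\rho$ of $\rho_t$ takes values in $[1,r]$. Under the splitting law, $p_s$ has at most $q$ nonzero entries, so $\rho_t\ge r$ and $\rho=r$.

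Lemma \ref{lem:equi} gives $\frac1t\sum_{s<t}p_s(j)\to1/n$ and $\frac1t\sum_{s<t}p_s(j)^2-\rho_t/n^2\to0$ in probability. Now condition on the network in \eqref{eq:rep}. Up to errors that vanish in probability, both $X_{i,t}$ and $X_t$ have mean $-uh$, and their joint covariance is
\[
\frac un\begin{pmatrix}\rho_t\Sigma&\Sigma\\ \Sigma&\Sigma\end{pmatrix}.
\]
The pair is a sum of $nt$ conditionally independent terms of size $O(\varepsilon)$. Its conditional log-characteristic function therefore differs, at any fixed argument, by $O(t\varepsilon^3)=o(1)$ from that of the Gaussian with the same moments. Along the subsequence, $(X_{i,t},X_t)$ thus converges in distribution to $(Y_{u,\rho},Y_u)$, with $\rho$ independent of $(G,G')$.

\emph{Step 2: Error probability.} For fixed $\rho$, the vector $Y_{u,\rho}$ has the law of $\rho Y_{u/\rho}$, and its coordinates $k\ge2$ have no atoms. Hence $\Err_t\to\mathsf e(u)$, and $\Err_{i,t}\to\Ex\,\mathsf e(u/\rho)$ along the subsequence. The function
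\[
\mathsf e(u)=\Prob\big(G(k)>\sqrt{nu}\,h(k)\text{ for some }k\ge2\big)
\]
is non-increasing. So the limit is at most $\mathsf e(u/r)$ for every choice of laws, with equality for the splitting law. This proves (a).

\emph{Step 3: Domination of the cost.} Let $\nu,\mu$ be positive probability vectors with $\nu\propto\mu e^f$, and put $S:=D_{KL}(\nu\|\mu)+D_{KL}(\mu\|\nu)=\langle\nu-\mu,f\rangle$. The logarithmic mean is at most the arithmetic mean, so $S\ge2\sum_k(\nu(k)-\mu(k))^2/(\nu(k)+\mu(k))$. The Cauchy--Schwarz inequality then gives $S\le\frac12\langle\nu+\mu,f^2\rangle$. With $\Delta_t:=X_{i,t}-X_t$, this yields
\begin{equation}\label{eq:kl}
D_{KL}(\mu_{i,t}\|\mu_t)\le\frac{\eta^2}2\sum_{k\ge2}\big(\mu_{i,t}(k)+\mu_t(k)\big)\Delta_t(k)^2 .
\end{equation}
We may assume that $b\le1$. For $\lambda:=\min\{\eta,\gamma/6\}$ we have $\mu_{i,t}(k)^2\le\min\{1,e^{\eta X_{i,t}(k)}\}\le e^{\lambda X_{i,t}(k)}$, and \eqref{eq:tail} applies. The same bound holds for $\Ex\,\mu_t(k)^2$ by convexity, since $X_t=\frac1n\sum_jX_{j,t}$. Applying Cauchy--Schwarz to \eqref{eq:kl}, we get constants $C,c>0$ with
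\begin{equation}\label{eq:dom}
\Ex\,D_{KL}(\mu_{i,t}\|\mu_t)\le Ce^{-c\varepsilon^2t}\big(\Ex\|\Delta_t\|_\infty^4\big)^{1/2}.
\end{equation}
Given the network, $\Delta_t(k)$ is a sum of $nt$ independent terms of size $O(\varepsilon)$ and mean $O(\varepsilon^2)$. Hence $\Ex\|\Delta_t\|_\infty^4=O((1+\varepsilon^2t)^4)$.

\emph{Step 4: The case $r>1$.} For $\alpha>0$ and a nonconstant vector $z$,
\[
\frac d{d\alpha}D_{KL}\big(\mu[y+\alpha z]\,\|\,\mu[y]\big)=\alpha\eta^2\,\mathrm{Var}_{\mu[y+\alpha z]}(z)>0 .
\]
So $F(u,\cdot)$ is strictly increasing, and $F(u,1)=0$. For fixed $u$ and $t=\lceil u/\varepsilon^2\rceil$, \eqref{eq:kl} and the fourth-moment bound make $D_{KL}(\mu_{i,t}\|\mu_t)$ uniformly integrable. Arguing as in Step 2, we obtain
\[
F_\varepsilon(u):=\sup_\W\Ex\,D_{KL}(\mu_{i,t}\|\mu_t)\ \longrightarrow\ F(u,r),
\]
and the splitting law attains this limit for every $u$. We have $\varepsilon^2\sup_\W\Ex[\Cost_i]\le\int_0^\infty F_\varepsilon(u)\,du$, and $F_\varepsilon(u)=O((1+u)^2e^{-cu})$ by \eqref{eq:dom}. Dominated convergence gives the upper bound in (b) and the finiteness of the integral. The same argument for the splitting law alone gives the matching lower bound.

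\emph{Step 5: The case $r=1$.} By \eqref{eq:rep}, $\|\Delta_t\|_\infty\le b\sum_{s\ge0}\|p_s-\one/n\|_1$, where $b=O(\varepsilon)$. Moreover,
\[
\Ex\|p_s-\one/n\|_1^4\le4n\,\Ex\|P_s-J\|_F^2 .
\]
By Theorem \ref{thm:mix}, the right side decays geometrically in $s$, uniformly in $\W$. Minkowski's inequality gives $\Ex\|\Delta_t\|_\infty^4=O(\varepsilon^4)$. The sum of \eqref{eq:dom} over $t$ is therefore bounded.
\done

\pf{Proof of Proposition \ref{prop:ex}}
(a) We check \eqref{eq:odd} for $Q=W$ and odd $|S|\ge3$. In the first case, the left side is at most $2|S|/3\le|S|-1$. In the second, $S$ meets one side of the bipartition in at most $(|S|-1)/2$ agents, and every edge inside $S$ touches one of them. In the third, an agent with $l\le|S|-1$ neighbors in $S$ gives them total weight at most $l/(l+1)\le1-1/|S|$.

(b) Denote the ring by $W_\omega$. A nonempty proper subset $S$ spans at most $|S|-1$ edges, so it satisfies \eqref{eq:odd}. For $S=[n]$, the inequality reads $n\omega\ge1$. Thus $r(W_\omega)=n$ unless $n$ is odd and $\omega<1/n$.

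In the remaining case, let $M\in\Sym$ be supported on the ring and its loops, and suppose that $M$ is reducible or has a splitting with at least two blocks. We claim that $\mathrm{tr}\,M\ge1$. By Lemma \ref{lem:split}, it suffices to treat a matrix $M$ that permutes a partition with at least two blocks. Then $M^2$ is reducible. Each permutation in a Birkhoff decomposition of $M$ is an involution or a rotation by one step. A rotation cannot occur, since $M$ would then be positive on every edge of an odd cycle through all agents, making $M^2$ irreducible. An involution of an odd set has a fixed point, and the claim follows.

Since $\mathrm{tr}\,W_\omega=n\omega<1$, the claim gives $r=1$ and $1-d\le n\omega$. Equality holds because $W_\omega$ is the mixture, with weights $n\omega$ and $1-n\omega$, of the rings with self-reliance $1/n$ and $0$.

(c) Let $n$ be odd, and let $W=J-zz^\top$ with $z\perp\one$ and $\|z\|_\infty\le1/n$. This matrix has positive entries and spectral gap $1-\|z\|^2$. Any splitting has an odd number of blocks, so \eqref{eq:odd} requires
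\[
1\le\mathrm{tr}\,Q=1-\sum_a\langle z,\one_{V_a}\rangle^2/|V_a| .
\]
Thus $z$ sums to zero on every block. Conversely, any partition into equal blocks with zero sums has a constant quotient matrix, which satisfies \eqref{eq:odd}. Now fix a partition into $l$ equal blocks, and choose $z$ small and generic subject to zero sums on these blocks. The only zero-sum sets are unions of blocks, so $r(W)=l$.

(d) We reduce from the NP-complete problem \textsc{Partition} \cite{karp}. An instance consists of $l$ positive integers with sum $2Z$, and asks for a subset with sum $Z$. Append the number $Z$, and pad the list with zeros to a vector $y$ whose length $n$ is the least power of three with $n\ge3(l+1)$. In (c), take $z:=(ny-3Z\one)/(3Zn^2)$.

Then $r(W)>1$ exactly when $y$ can be divided into more than one group, with equal sizes and equal sums. The number of groups is a power of three, so by merging we may take it to be three. Each group then has sum $Z$, and the group containing the appended number has no other positive entry. The other two groups therefore solve the instance. Conversely, any solution gives three such groups after padding with zeros.
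\done

\begin{lemma}[Birkhoff \cite{birkhoff}; Edmonds \cite{edmonds}]\label{lem:poly}
Every doubly stochastic matrix is a convex combination of permutation matrices. A symmetric stochastic matrix $Q$ is a convex combination of symmetric permutation matrices if and only if it satisfies \eqref{eq:odd}.
\end{lemma}

The second statement is Edmonds' description of the matching polytope, applied to the off-diagonal entries of $Q$.

\end{document}
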